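# Over-Fitting Bias and the Limits of Inference on a Treatment Effect for Every Design under Jointly Sub-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a treatment effect can be estimated from a given design when the controls enter through one of $N$ candidate models, for example through any $s$ of $p$ covariates. We impose no eigenvalue condition and no model for the treatment. Attach an unbiased linear estimator to each candidate, and choose these estimators to minimize their expected largest error under pure noise. We call the minimum the over-fitting index $\omega(s)$.

For errors that are uncorrelated, homoscedastic and jointly sub-Gaussian, but not necessarily independent, we prove that the minimax mean absolute error lies between $\omega(s)/2$ and $C\omega(2s)$, with $C$ an absolute constant. With known variance, the least expected length of an honest confidence interval, evaluated where the controls have no effect, is of exact order $\omega(s)$. For independent normal errors we characterize the same length up to constants, again for every design, by a second-moment criterion. It can be smaller than $\omega(s)$ by at most a factor of order $(\log 2N)^{1/4}$, and this exponent is sharp. The procedures are not computationally efficient in general.

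**Keywords:** Honest confidence interval; Minimax risk; Over-fitting bias; Post-selection inference.

## 1 Introduction

A study with many potential confounders must estimate a treatment effect without knowing which confounders matter. The cost of this ignorance depends on the design at hand, and that dependence is poorly understood when the covariates are strongly correlated.

Let $D\in\mathbb R^n$ be the treatment vector and $X\in\mathbb R^{n\times p}$ the covariate matrix, both held fixed. We observe

$$
Y=\alpha D+g+\varepsilon,\qquad g=X\beta+R. \tag{1.1}
$$

Here $R$ is an approximation error, and $\beta$ is supported on an unknown member of a family $\mathcal M$ of $N$ candidate models. The leading case is the family of all sets of at most $s$ covariates.

Wang, He and Xu (2020) split the bias of a refitted least squares estimator into two parts. Under-fitting bias comes from omitted active covariates. Over-fitting bias comes from dependence between the selected model and the errors. Their comparison of repeated data splitting with two-stage methods (Belloni et al., 2014; Zhang and Zhang, 2014) shows that the ranking changes with the design. It leaves open what the best possible method can achieve on a given design.

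Three lines of work bear on that question.

- For a convex set of nuisance vectors and normal errors, linear procedures are nearly optimal for every design (Donoho, 1994; Armstrong et al., 2020). Sparsity is not a convex restriction.
- For a union of $N$ convex sets, Cai and Low (2004) and Juditsky and Nemirovski (2020) give general upper and lower bounds. In the present setting these differ by a factor that grows like $\sqrt{\log N}$, which is $\sqrt{s\log(ep/s)}$ under sparsity.
- For random designs with well-conditioned covariance, Cai and Guo (2017) obtain the rate $n^{-1/2}+s\log p/n$ when $s\le p^{\gamma}$ with $\gamma<1/2$. Xie and Huang (2026) treat general linear functionals, and van de Geer (2019) finds efficiency bounds for special covariance matrices. Law and Ritov (2021) construct estimators without a compatibility condition when the outcome and treatment equations are both sparse.

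The first part of this paper gives an answer for every design. Over the class of uncorrelated, homoscedastic, jointly sub-Gaussian errors, the minimax error is governed by the least worst-case over-fitting error of a family of linear estimators. The constants are absolute, and the only other slack is the passage from $s$ to $2s$. The over-fitting error is computed at $g=0$, where no model under-fits. It nevertheless accounts for all of the under-fitting that an optimal procedure must suffer at other values of $g$.

The lower bounds of the first part use dependent errors. The second part therefore treats independent normal errors. There we characterize, for every design, the least expected length of an honest interval at $g=0$. For the minimax error we reduce the factor $\sqrt{\log N}$ to $(\log N)^{1/4}$, subject to the same doubling of $s$.

Several tools are borrowed.

- Combining pairwise linear estimators by a maximum and a minimum follows Juditsky and Nemirovski (2020). We optimize the weights jointly instead of pair by pair.
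- Maxima of least squares errors over models are the basis of Berk et al. (2013).
- We use the comparison theorem of Talagrand (1987).
- Our duality argument is related to the equivalence between vector balancing and sub-Gaussian distributions in Dadush et al. (2019), and to the convex-order form of Talagrand's theorem in van Handel (2025).

Section 2 defines the over-fitting index. Section 3 gives the estimator and the main theorems, and Section 4 treats normal errors. Section 5 evaluates the index in three settings, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Bias after model selection

### 2.1 Notations

For $M\subseteq\{1,\dots,p\}$, let $V_M$ be the column span of $X_M$, let $P_M$ be the projection onto $V_M$, and put $Q_M=I-P_M$. Write

$$
\mathcal M^{(2)}=\{M\cup M':M,M'\in\mathcal M\}.
$$

The approximation error belongs to a known compact, convex, symmetric set $\mathcal R\subset\mathbb R^n$. Exact sparsity corresponds to $\mathcal R=\{0\}$. Put

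$$
\mathcal G_M=V_M+\mathcal R,\qquad \mathcal G=\bigcup_{M\in\mathcal M}\mathcal G_M,\qquad h(w)=\max_{r\in\mathcal R}w^{\mathrm T}r.
$$

Throughout, $\xi\sim N(0,I_n)$ and $\|\cdot\|$ is the Euclidean norm. A prime on a random variable denotes an independent copy. Positive constants $c$ and $C$ are absolute unless a dependence is stated. We write $a\asymp b$ when $ca\le b\le Ca$.

### 2.2 The over-fitting index

A linear estimator $w^{\mathrm T}Y$ is unbiased for $\alpha$ over $g\in V_M$ exactly when $w$ belongs to

$$
\mathcal W_M=\{w:w^{\mathrm T}D=1,\ X_M^{\mathrm T}w=0\}.
$$

Least squares uses $w=Q_MD/\|Q_MD\|^2$. Double selection, which enlarges $M$ by predictors of $D$, uses another member of $\mathcal W_M$.

Fix one $w_M\in\mathcal W_M$ for each candidate. For any selected model $\widehat M$,

$$
w_{\widehat M}^{\mathrm T}Y-\alpha=w_{\widehat M}^{\mathrm T}\varepsilon+w_{\widehat M}^{\mathrm T}g. \tag{2.1}
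$$

For least squares weights, these are the over-fitting and under-fitting terms of Wang et al. (2020).

Take $g=0$ and $\varepsilon=\sigma\xi$. The largest mean absolute error that a selection rule can produce is then $\sigma\,\mathbb E\max_M|w_M^{\mathrm T}\xi|$. Up to absolute constants, this is the largest over-fitting bias, $\sigma\,\mathbb E\max_Mw_M^{\mathrm T}\xi$, plus the smallest standard error, $\sigma\min_M\|w_M\|$.

We minimize over the weights, allowing also for approximation error and for a centering vector $v\in\mathbb R^n$:

$$
\omega(\mathcal M;v)=\min_{w_M\in\mathcal W_M,\ M\in\mathcal M}\ \mathbb E\max_{M\in\mathcal M}\Big\{\sigma\,|(w_M-v)^{\mathrm T}\xi|+h(w_M)\Big\}. \tag{2.2}
$$

The objective is convex and coercive, so the minimum is attained. If some $\mathcal W_M$ is empty, the value is $\infty$.

The **over-fitting index** is $\omega(\mathcal M)=\omega(\mathcal M;0)$. We write $\omega(s)$ when $\mathcal R=\{0\}$ and $\mathcal M$ consists of all sets of size at most $s$. In that case $\omega(\mathcal M^{(2)})=\omega(2s)$.

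**Example 1 (A single model).** If $\mathcal M=\{M\}$ and $\mathcal R=\{0\}$, computing $\omega(\mathcal M)$ is the Gauss–Markov problem. For general $\mathcal R$, it minimizes a multiple of the standard error plus the worst-case bias, as in Donoho (1994). With several models the problem no longer separates, because it pays to keep the weights of different models close together.

## 3 Max–min refitting

### 3.1 The estimator

The estimator refits on unions of two candidates and does not select a model.

**Algorithm 1 (Max–min refitting).**

Step 1. Solve (2.2) for the family $\mathcal M^{(2)}$. Use $v=0$ unless a particular linear expansion is wanted.

Step 2. Compute $\widehat\alpha_{M,M'}=w_{M\cup M'}^{\mathrm T}Y$ for all $M,M'\in\mathcal M$.

Step 3. Return $\widehat\alpha=\max_{M\in\mathcal M}\min_{M'\in\mathcal M}\widehat\alpha_{M,M'}$.

The row and the column of the array $(\widehat\alpha_{M,M'})$ indexed by the true model omit no active covariate. The max–min lies between the smallest entry of that row and the largest entry of that column. Entries that under-fit therefore cannot spoil it. When $\mathcal R=\{0\}$, the algorithm does not need $\sigma$.

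### 3.2 Theoretical investigation of max–min refitting

**Assumption 1.** *In (1.1), $\alpha\in\mathbb R$ and $g\in\mathcal G$. For every $M\in\mathcal M$, $D\notin V_M$.*

**Assumption 2.** *The constant $\sigma>0$ is known. The law of $\varepsilon$ is unknown and satisfies*

$$
\mathbb E\varepsilon=0,\qquad \operatorname{Cov}(\varepsilon)=\sigma^2I,\qquad \mathbb E\,e^{\lambda^{\mathrm T}\varepsilon}\le e^{\sigma^2\|\lambda\|^2}\quad\text{for all }\lambda\in\mathbb R^n.
$$

**Theorem 1 (Minimax error for every design).** *For all $D$, $X$, $\mathcal M$, $\mathcal R$ and $v$,*

$$
\tfrac12\,\omega(\mathcal M;v)\ \le\ \inf_{\widehat\alpha}\ \sup\ \mathbb E\,\big|\widehat\alpha-\alpha-v^{\mathrm T}\varepsilon\big|\ \le\ C\,\omega(\mathcal M^{(2)};v), \tag{3.1}
$$

*where the supremum is over the parameters and error laws allowed by Assumptions 1 and 2. Algorithm 1 attains the upper bound. In particular, the minimax mean absolute error under exact $s$-sparsity lies between $\omega(s)/2$ and $C\omega(2s)$.*

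The condition $D\notin V_M$ is necessary for identification. Unions of two candidates also arise from identification, since $\alpha$ is not identified if $D\in V_{M\cup M'}$.

Assumption 2 covers independent normal errors and also allows dependence. The upper bound uses only the exponential moment inequality. It therefore extends to any sub-Gaussian errors after rescaling the constant.

The case $v\ne0$ describes the attainable influence functions. Consider a sequence of designs, and ask for an estimator with

$$
\widehat\alpha-\alpha=v^{\mathrm T}\varepsilon+o_{L^1}(\sigma\|v\|)
$$

uniformly under Assumptions 1 and 2. One exists if $\omega(\mathcal M^{(2)};v)=o(\sigma\|v\|)$, and only if $\omega(\mathcal M;v)=o(\sigma\|v\|)$. The leading term has variance $\sigma^2\|v\|^2$.

The lower bound persists if under-fitting is ruled out in advance.

**Corollary 1 (A correct but data-dependent model).** *Suppose that the statistician also receives a model $\widehat M\in\mathcal M^{(2)}$ with $g\in\mathcal G_{\widehat M}$. The model is produced from $(\alpha,g,\varepsilon)$ by an unknown, possibly randomized rule. Under Assumptions 1 and 2, with the worst case taken over this rule as well, the minimax mean absolute error is still at least $\omega(\mathcal M)/2$.*

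By contrast, suppose $\mathcal R=\{0\}$ and a correct model is chosen independently of $\varepsilon$. Least squares then has conditional mean absolute error at most $\sigma/\|Q_{\widehat M}D\|$. In the worst case, the benefit of a correct model thus depends on its independence from the errors used for estimation.

We next consider intervals. Fix $q\in(0,1/4]$, and call a possibly randomized interval *honest* if its coverage is at least $1-q$ throughout the model. Define

$$
L=\inf_{\text{honest intervals}}\ \ \sup_{\alpha,\ \text{law of }\varepsilon}\ \mathbb E_{\alpha,\,g=0}(\text{length}).
$$

Coverage is required for all $g\in\mathcal G$, while length is measured at $g=0$. This is the point at which Wang et al. (2020, Section 5) compare one-stage and two-stage methods numerically.

**Theorem 2 (Honest intervals).** *Under Assumptions 1 and 2,*

$$
c\,\omega(\mathcal M)\le L\le C_q\,\omega(\mathcal M).
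$$

*Moreover, the interval $\widehat\alpha\pm C_q\,\omega(\mathcal M^{(2)})$, centered at the output of Algorithm 1 with $v=0$, is honest.*

No doubling occurs in the characterization of $L$. Both lower bounds rest on the following exact duality.

**Lemma 1 (Over-fitted noise as a signal).** *Under Assumption 1, there are probabilities $p_M$, numbers $t_M$ and vectors $g_M\in\mathcal G_M$ such that $u_M=t_MD+g_M$ satisfies*

$$
\sum_{M\in\mathcal M}p_M\,(t_M-v^{\mathrm T}u_M)=\omega(\mathcal M;v). \tag{3.2}
$$

*In addition, if $M$ is drawn from $(p_M)$ and $S$ is an independent uniform sign, then $U=Su_M$ satisfies*

$$
\mathbb Ef(U)\le\mathbb Ef(\sigma\xi)\quad\text{for every convex }f:\mathbb R^n\to\mathbb R. \tag{3.3}
$$

The vector $u_M$ is the conditional mean of the signed noise, given that a least favorable rule selects $M$. It has the form of a treatment effect plus a legitimate contribution from the controls. By (3.3), $U$ can also serve as part of the error. The data cannot reveal which of these two roles it plays.

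## 4 A revisit under independent normal errors

Exact normality can be exploited. In the sparse mean-shift model, Kotekal and Gao (2024) use it to improve on the sample median by a logarithmic factor. We now ask what it is worth on an arbitrary design.

**Assumption 3.** *The errors satisfy $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma$ known, and $\mathcal R=\{0\}$.*

Let $L_{\mathrm N}$ be defined as $L$, with Assumption 3 in place of Assumption 2. Put

$$
b(g)=D^{\mathrm T}g/\|D\|^2,\qquad \bar g=g-b(g)D.
$$

Thus $b(g)$ is the under-fitting bias of the regression with no controls, and $\bar g$ is the mean of its residual vector.

Let $\tau$ be the supremum of all $t\ge0$ for which some finitely supported law on $\{g\in\mathcal G:|b(g)|\ge t\}$ satisfies

$$
\mathbb E\exp\big(\bar g^{\mathrm T}\bar g'/\sigma^2\big)\le2. \tag{4.1}
$$

**Theorem 3 (Independent normal errors).** *Under Assumptions 1 and 3, the following hold for every design.*

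*(a) $c\,(\sigma/\|D\|+\tau)\le L_{\mathrm N}\le C_q\,(\sigma/\|D\|+\tau)$.*

*(b) $c\,\omega(\mathcal M)/(\log 2N)^{1/4}\le L_{\mathrm N}\le C_q\,\omega(\mathcal M)$.*

*(c) The minimax mean absolute error lies between $c\,\omega(\mathcal M)/(\log 2N)^{1/4}$ and $C\omega(\mathcal M^{(2)})$.*

*The exponent $1/4$ in (b) cannot be reduced.*

Condition (4.1) is the usual second-moment condition for a lower bound (Ingster and Suslina, 2003). Part (a) says that, with the best prior, this method gives the right order on every design.

The converse uses the convexity of the sublevel sets of a Gaussian likelihood ratio. Related arguments on Gaussian translates of convex sets appear in Smirnov (2024), and we do not claim that device as new.

## 5 Comparison across designs

Let $\mathcal R=\{0\}$, and let $\mathrm{se}_{\max}=\sigma\max_M\|Q_MD\|^{-1}$ be the largest least squares standard error. The Gauss–Markov theorem and the Gaussian maximal inequality give

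$$
\sqrt{2/\pi}\ \mathrm{se}_{\max}\le\omega(\mathcal M)\le\sqrt{2\log 2N}\ \mathrm{se}_{\max}.
$$

This is the range left by two-point lower bounds and union bounds. The index locates each design within it.

**Proposition 1 (Three settings).**

*(a) Collinear treatment. Let $X^{\mathrm T}X=nI$ and $D=k^{-1/2}\sum_{j\le k}X_j+\nu$, where $X^{\mathrm T}\nu=0$, $\|\nu\|^2=n\sigma_\nu^2$ and $0\le\sigma_\nu\le1$. If $k\le s$, then $\omega(s)\asymp\sigma/(\sqrt n\,\sigma_\nu)$. If $k\ge4s$, then*

$$
\omega(s)\asymp\frac{\sigma}{\sqrt n}\min\Big\{\frac1{\sigma_\nu},\ 1+s\sqrt{\frac{\log(k/s)}{k}}\Big\}.
$$

*(b) A trend with unknown level shifts. Let $D_i=i/n$ and $X_{ij}=1(i\ge j)$ for $1\le i,j\le n$. For $1\le s\le n/4$,*

$$
\omega(s)\asymp\sigma s^{3/2}/\sqrt n,\qquad \mathrm{se}_{\max}\asymp\sigma s/\sqrt n.
$$

*(c) Arbitrary covariates with overlap. Fix any $X$ and $\mathcal M$. Let the $D_i\in[-1,1]$ be independent, with variances at least $c_0>0$. Put $\rho^2=n^{-1}\mathbb E\max_M\|P_M\xi\|^2$. For each $\delta>0$, if $\rho+n^{-1/2}\le c(c_0,\delta)$, then with probability at least $1-\delta$,*

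$$
\omega(\mathcal M)\le C(c_0,\delta)\,\sigma\,(n^{-1/2}+\rho^2).
$$

In (a), the two terms of the minimum are attained by full adjustment for the predictors of $D$ and by ordinary refitting, respectively. When few covariates predict the treatment, the factor $1/\sigma_\nu$ of the two-stage methods is unavoidable for honest intervals. When many do, the index stays finite even at $\sigma_\nu=0$.

Part (a) also shows why the weights must be optimized. For $k=4s$ and $\sigma_\nu=1$, the least squares weights exceed the minimum in (2.2) by a factor of order $\sqrt s$.

The design in (b) has nearly collinear columns and violates the usual restricted eigenvalue conditions. Not knowing the model costs a factor of exact order $\sqrt s$ there, with no logarithm.

In (c), $\rho$ measures the largest spurious correlation between noise and a candidate model. Under $s$-sparsity, $\rho^2\le Cs\log(ep/s)/n$. Applying (c) to $\mathcal M^{(2)}$ shows that Algorithm 1 attains the rate of Cai and Guo (2017) with no condition on $X$ and no model for the treatment mean.

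## 6 Concluding remarks

Under Assumption 2, the over-fitting bias of linear refits determines what any estimator can achieve, up to constants and a doubling of the model size. Optimizing the refits against this bias and combining them by Algorithm 1 also controls under-fitting.

Two limitations remain. First, the program (2.2) has one weight vector per model, so its size is exponential in $s$. Second, for independent normal errors we have characterized the interval length only at $g=0$. For the worst-case error in that model, the factor $(\log 2N)^{1/4}$ in Theorem 3(c) remains, and we do not know whether its exponent is optimal.

## Supplementary Materials

We use Sion's (1958) minimax theorem and the following comparison theorem (Talagrand, 1987; Vershynin, 2018, Corollary 8.6.3). If $\mathbb Ee^{\lambda^{\mathrm T}Z}\le e^{\sigma^2\|\lambda\|^2}$ for all $\lambda$, then for every bounded $T\subset\mathbb R^n$,

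$$
\mathbb E\sup_{x\in T}|x^{\mathrm T}Z|\le C\sigma\,\mathbb E\sup_{x\in T}|x^{\mathrm T}\xi|. \tag{S.1}
$$

### S.1 Proof of Lemma 1

A signed selection rule is a family of measurable functions $\varphi_{M,+},\varphi_{M,-}:\mathbb R^n\to[0,1]$ that sum to one over all models and signs. Associate with it

$$
p_M=\mathbb E\{\varphi_{M,+}(\xi)+\varphi_{M,-}(\xi)\},\qquad m_M=\sigma\,\mathbb E\big[\xi\{\varphi_{M,+}(\xi)-\varphi_{M,-}(\xi)\}\big].
$$

The set $\mathcal K$ of all arrays $(p_M,m_M)_{M\in\mathcal M}$ is convex and compact, because it is the image of a weak-star compact convex set under a continuous linear map.

For fixed weights, the objective in (2.2) equals

$$
\max_{\mathcal K}\ \sum_M\big\{(w_M-v)^{\mathrm T}m_M+p_Mh(w_M)\big\}.
$$

The sum is continuous, convex in the weights, and linear on $\mathcal K$. Sion's theorem gives

$$
\omega(\mathcal M;v)=\max_{\mathcal K}\ \sum_M\ \inf_{w\in\mathcal W_M}\big\{(w-v)^{\mathrm T}m_M+p_Mh(w)\big\}. \tag{S.2}
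$$

The maximum is attained by upper semicontinuity. Fix a maximizing rule. Every summand is finite, since none is $+\infty$ and their sum is nonnegative.

If $p_M=0$, then $m_M=0$ and the summand vanishes. In that case take $t_M=0$ and $g_M=0$.

Otherwise put $u_M=m_M/p_M$. By the symmetry of $\mathcal R$ and a second use of Sion's theorem, the summand equals

$$
p_M\Big\{\max_{r\in\mathcal R}\ \inf_{w\in\mathcal W_M}w^{\mathrm T}(u_M-r)\ -\ v^{\mathrm T}u_M\Big\}.
$$

The affine space $\mathcal W_M$ is parallel to the orthogonal complement of $\operatorname{span}(D,V_M)$. The infimum is therefore finite only when $u_M-r=tD+x$ with $x\in V_M$, and it then equals $t$. At a maximizing $r$, set $t_M=t$ and $g_M=x+r$. This proves (3.2).

For (3.3), draw $\xi$ and then draw $(M,S_0)$ from the rule. Let $S$ be an independent uniform sign. The vector $\widetilde\xi=SS_0\xi$ is standard normal, because $SS_0$ is a uniform sign independent of $\xi$. Moreover,

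$$
\mathbb E(\sigma\widetilde\xi\mid M,S)=S\,\mathbb E(\sigma S_0\xi\mid M)=Su_M=U.
$$

Jensen's inequality gives (3.3). ∎

### S.2 Proofs of Theorem 1 and Corollary 1

*Upper bound.* Assume $\omega(\mathcal M^{(2)};v)<\infty$, and let $g\in\mathcal G_{M_0}$. With the weights of Algorithm 1, put

$$
\Delta=\max_{M\in\mathcal M^{(2)}}\big\{|(w_M-v)^{\mathrm T}\varepsilon|+h(w_M)\big\}.
$$

Every weight vector indexed by a superset of $M_0$ annihilates $V_{M_0}$. Hence $|\widehat\alpha_{M,M_0}-\alpha-v^{\mathrm T}\varepsilon|\le\Delta$ for all $M\in\mathcal M$. The array is symmetric, and

$$
\min_{M'}\widehat\alpha_{M_0,M'}\ \le\ \widehat\alpha\ \le\ \max_M\widehat\alpha_{M,M_0}.
$$

It follows that $|\widehat\alpha-\alpha-v^{\mathrm T}\varepsilon|\le\Delta$. By (S.1),

$$
\mathbb E\Delta\le C\sigma\,\mathbb E\max_M|(w_M-v)^{\mathrm T}\xi|+\max_Mh(w_M)\le(C+1)\,\omega(\mathcal M^{(2)};v). \tag{S.3}
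$$

*Lower bound.* Take $U=Su_M$ from Lemma 1. By (3.3),

$$
\operatorname{Cov}(U)\preceq\sigma^2I,\qquad \mathbb Ee^{\lambda^{\mathrm T}U}\le e^{\sigma^2\|\lambda\|^2/2}.
$$

Let $U'=S'u_{M'}$ be an independent copy, and let $G\sim N(0,\sigma^2I-\operatorname{Cov}(U))$ be independent of both. Set

$$
Y=U+U'+G.
$$

Conditionally on $(S,M)$, this is model (1.1) with $\alpha=St_M$, $g=Sg_M\in\mathcal G_M$ and $\varepsilon=U'+G$. The error satisfies Assumption 2. The quantity to be estimated is

$$
\alpha+v^{\mathrm T}\varepsilon=v^{\mathrm T}Y+\eta,\qquad \eta=S(t_M-v^{\mathrm T}u_M).
$$

Exchanging $(S,M)$ and $(S',M')$ preserves the joint law and leaves $Y$ unchanged. Every estimator therefore satisfies

$$
\begin{aligned}
2\,\mathbb E|\widehat\alpha-v^{\mathrm T}Y-\eta|
&=\mathbb E|\widehat\alpha-v^{\mathrm T}Y-\eta|+\mathbb E|\widehat\alpha-v^{\mathrm T}Y-\eta'|\\
&\ge\mathbb E|\eta-\eta'|\ \ge\ \mathbb E|\eta|\ \ge\ \omega(\mathcal M;v).
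\end{aligned}
$$

The last two steps use $\mathbb E\eta'=0$ and (3.2). The worst-case risk is at least this average risk, which proves Theorem 1.

For Corollary 1, take $v=0$ and reveal $\widehat M=M\cup M'$. Then $g\in\mathcal G_{\widehat M}$. Given the parameter, $\widehat M$ can be generated from $\varepsilon$ through the conditional law of $M'$ given $U'+G$. The exchange leaves $\widehat M$ unchanged, so the same argument applies. ∎

### S.3 Proof of Theorem 2

Write $\omega=\omega(\mathcal M)$, and let $(w_M)$ be optimal weights for $\mathcal M$ with $v=0$.

**Lemma 2.** *There is a symmetric random vector $Z=AD+\Gamma$, taking at most $2N$ values, such that $\Gamma\in\mathcal G$, $|A|\ge\omega/7$, and $\mathbb Ee^{\lambda^{\mathrm T}Z}\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda$.*

*Proof.* Apply Lemma 1 with $v=0$, so that $\mathbb E|t_M|\ge\omega$. Let

$$
F(y)=\max_M\{|w_M^{\mathrm T}y|+h(w_M)\}.
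$$

Since $t_M=w_M^{\mathrm T}(u_M-g_M)$, we have $|t_M|\le F(U)$. The function $F^2$ is convex, and $\sigma\max_M\|w_M\|\le\sqrt{\pi/2}\,\omega$. By (3.3) and the Gaussian Poincaré inequality,

$$
\mathbb E\,t_M^2\le\mathbb EF(\sigma\xi)^2\le\omega^2+\sigma^2\max_M\|w_M\|^2\le3\omega^2.
$$

The Paley–Zygmund inequality gives $\mathbb P(|t_M|\ge\omega/2)\ge1/12$.

Let $U^\circ$ have the law of $U$ conditional on this event. It is symmetric, so

$$
\mathbb Ee^{\lambda^{\mathrm T}U^\circ}=\mathbb E\cosh(\lambda^{\mathrm T}U^\circ)\le1+12\big(e^{\sigma^2\|\lambda\|^2/2}-1\big)\le e^{6\sigma^2\|\lambda\|^2}.
$$

Take $Z=U^\circ/\sqrt{12}$. Its nuisance part remains in $\mathcal G$ because each $\mathcal G_M$ is convex and symmetric. Finally, $2\sqrt{12}<7$. ∎

*Lower bound.* Let $\Sigma=\operatorname{Cov}(Z)$, so that $\Sigma\preceq\sigma^2I$. Let $G\sim N(0,\sigma^2I-\Sigma/4)$ be independent of $Z$. Define two laws for $Y$.

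- Under $\mathbb P_0$, we have $(\alpha,g)=(0,0)$ and $\varepsilon=Z/2+G$.
- Under $\mathbb P_1$, the parameter is drawn as $(A/2,\Gamma/2)$. Independently, the error has the law of $G$ with probability $3/4$ and the law $N(0,\sigma^2I+3\Sigma/4)$ with probability $1/4$.

Both error laws have covariance $\sigma^2I$ and satisfy Assumption 2. By construction, $\mathbb P_1\ge\frac34\mathbb P_0$ as measures.

Let $E$ be the event that a given honest interval contains a point of absolute value at least $\omega/14$. Then $\mathbb P_1(E^c)\le q$, so $\mathbb P_0(E^c)\le4q/3$. Under $\mathbb P_0$ the interval also contains zero with probability at least $1-q$. Its length is thus at least $\omega/14$ with probability at least $1-7q/3\ge5/12$.

*Upper bound.* As in (S.3), $\mathbb EF(\varepsilon)\le C\omega$. Put $r=C\omega/q$ and consider

$$
\Big[\min_Mw_M^{\mathrm T}Y-r,\ \ \max_Mw_M^{\mathrm T}Y+r\Big].
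$$

If $g\in\mathcal G_{M_0}$, then $|w_{M_0}^{\mathrm T}Y-\alpha|\le F(\varepsilon)$. Markov's inequality shows that the interval is honest. At $g=0$ its length is at most $2F(\varepsilon)+2r$, which has mean at most $C_q\omega$.

The last assertion of the theorem follows from Theorem 1 and Markov's inequality. ∎

### S.4 Proof of Theorem 3

By scaling, take $\sigma=1$. Write $\mathbb P_\theta=N(\theta,I)$, and write $\mathbb P_\Pi$ for its mixture over a prior $\Pi$.

*A lower-bound principle.* Suppose that a finitely supported prior on $(\alpha,g)$ has $|\alpha|\ge t$, and that $\theta=\alpha D+g$ satisfies $\mathbb Ee^{\theta^{\mathrm T}\theta'}\le2$. This expectation is the second moment of $d\mathbb P_\Pi/d\mathbb P_0$ under $\mathbb P_0$.

Let $E$ be the event that an honest interval contains a point of absolute value at least $t$. By Cauchy–Schwarz,

$$
(3/4)^2\le\mathbb P_\Pi(E)^2\le2\,\mathbb P_0(E).
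$$

Under $\mathbb P_0$, the length is then at least $t$ with probability at least $9/32-1/4$. Hence

$$
L_{\mathrm N}\ge t/32. \tag{S.4}
$$

*Lower bound in (a).* Apply (S.4) to a law satisfying (4.1), with $\alpha=-b(g)$, so that $\theta=\bar g$. Apply it also to the point mass at $g=0$, $\alpha=\sqrt{\log2}/\|D\|$. Together these give the claim.

The upper bound needs a converse to the second-moment method.

**Lemma 3.** *Let $\Pi$ be finitely supported, with $\mathrm{TV}(\mathbb P_\Pi,\mathbb P_0)\le1/16$. Then some law on the support of $\Pi$ satisfies $\mathbb Ee^{\theta^{\mathrm T}\theta'/28}\le2$.*

*Proof.* Define

$$
f(y)=\int e^{\theta^{\mathrm T}y/2-\|\theta\|^2/8}\,\Pi(d\theta),\qquad K=\{y:f(y)\le16\}.
$$

The function $f$ is convex and has mean one under $\mathbb P_0$. So $K$ is convex and $\mathbb P_0(K)\ge15/16$, which gives $\mathbb P_\Pi(K)\ge7/8$. By Markov's inequality, the set $H=\{\theta:\mathbb P_\theta(K)\ge3/4\}$ has $\Pi(H)\ge1/2$.

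For $\theta,\theta'\in H$, the points $\theta+\xi$ and $\theta'+\xi$ both lie in $K$ with probability at least $1/2$. By convexity, $\mathbb P_{(\theta+\theta')/2}(K)\ge1/2$. Completing the square yields

$$
\begin{aligned}
16\ \ge\ \mathbb E_0(f^21_K)
&=\iint e^{\theta^{\mathrm T}\theta'/4}\,\mathbb P_{(\theta+\theta')/2}(K)\,\Pi(d\theta)\,\Pi(d\theta')\\
&\ge\tfrac18\,\mathbb E\big(e^{\theta^{\mathrm T}\theta'/4}\mid\theta,\theta'\in H\big).
\end{aligned}
$$

The conditional expectation is at most $128=2^7$. Jensen's inequality finishes the proof, with the law $\Pi(\cdot\mid H)$. ∎

*Upper bound in (a).* Assume $\tau<\infty$, and put

$$
t=6\tau+1/\|D\|,\qquad \mathcal A=\{\bar g:g\in\mathcal G,\ |b(g)|\ge t\}.
$$

If $\mathcal A$ is empty, the unadjusted normal interval widened by $t$ is honest, and we are done.

Otherwise, every finitely supported prior on $\mathcal A$ has $\mathrm{TV}(\mathbb P_\Pi,\mathbb P_0)>1/16$. If one did not, Lemma 3 and the fact that $\mathcal G$ is a cone would make $t/\sqrt{28}>\tau$ feasible in (4.1).

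The set of tests is convex and weak-star compact. The minimax theorem therefore gives a test $\phi$ with

$$
\mathbb E_\theta\phi\ge\mathbb E_0\phi+1/16\quad\text{for all }\theta\in\mathcal A.
$$

Let $\widehat\alpha_0=D^{\mathrm T}Y/\|D\|^2$. Add independent standard normal noise along $D/\|D\|$ to the residual $Y-\widehat\alpha_0D$. This gives $\widetilde Y\sim N(\bar g,I)$.

For independent standard normal vectors $\zeta_1,\dots,\zeta_m$ with average $\bar\zeta$, the vectors $\widetilde Y/\sqrt m+\zeta_i-\bar\zeta$ are independent $N(\bar g/\sqrt m,I)$. Say that the check at level $m$ *passes* if the average of $\phi$ over these vectors is at most $\mathbb E_0\phi+1/32$. By Hoeffding's inequality, each of the following has probability at most $e^{-m/512}$:

- the check fails when $g=0$;
- the check passes when $|b(g)|\ge\sqrt m\,t$.

Choose an integer $m_0$ with $e^{-m_0/512}\le q/4$. Let $J$ be the first $j\ge1$ for which the check at level $jm_0$ passes. Report

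$$
\widehat\alpha_0\pm\big(z/\|D\|+\sqrt{Jm_0}\,t\big),
$$

where $z$ is the upper $q/4$ normal quantile. Report the whole line if no check passes.

Since $\widehat\alpha_0-\alpha\sim N(b(g),\|D\|^{-2})$, the noncoverage probability is at most $q/2+\sum_{j\ge1}(q/4)^j\le q$. At $g=0$ we have $\mathbb P(J>j)\le(q/4)^j$, so $\mathbb EJ\le2$. This proves (a).

*Parts (b) and (c).* The upper bounds follow from Theorems 1 and 2, because normal errors satisfy Assumption 2.

For the lower bounds, take $Z$ from Lemma 2. For each of its values $u$, the exponential moment bound at $\lambda=u$ gives $\mathbb P(Z=u)\le e^{-\|u\|^2/2}$. Hence $\mathbb Ee^{\|Z\|^2/2}\le2N$. With $a=(\log_22N)^{-1/4}\le1$,

$$
\mathbb Ee^{a^2Z^{\mathrm T}Z'}\le\mathbb Ee^{a^4\|Z\|^2/2}\le(2N)^{a^4}=2.
$$

Applying (S.4) to $\theta=aZ$ gives $L_{\mathrm N}\ge a\,\omega(\mathcal M)/224$, which proves (b).

An estimator with worst-case mean absolute error $r$ gives the honest interval $\widehat\alpha\pm4r$ at $q=1/4$. Thus (c) follows from (b).

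*Sharpness.* Use the design of Proposition 1(a) with $p=k=4s$ and $\sigma_\nu=0$. Then $\|D\|^2=n$, $\omega(s)\asymp\sqrt{s/n}$ and $\log2N\asymp s$.

For $s$-sparse $g$, Cauchy–Schwarz gives $|D^{\mathrm T}g|\le\sqrt n\,\|g\|/2$, and therefore $\|\bar g\|^2\ge3n\,b(g)^2$. The vectors $\bar g$ lie in a space of dimension $4s$. All moments $\mathbb E(\bar g^{\mathrm T}\bar g')^j=\|\mathbb E\,\bar g^{\otimes j}\|^2$ are nonnegative. So (4.1) implies

$$
2\ \ge\ 1+\tfrac12\big\|\mathbb E\,\bar g\bar g^{\mathrm T}\big\|_F^2\ \ge\ 1+\frac{(3nt^2)^2}{8s}.
$$

Thus $\tau\le Cs^{1/4}/\sqrt n$. Part (a) now gives $L_{\mathrm N}\le C_q\,\omega(s)/(\log2N)^{1/4}$. ∎

### S.5 Proof of Proposition 1

Take $\sigma=1$. Suppose that $t>0$ and a random vector $g$ satisfy $tD+g=u+Z$. Here $u$ is fixed with $\|u\|\le1$, and $\mathbb Ee^{\lambda^{\mathrm T}Z}\le e^{\|\lambda\|^2}$ for all $\lambda$. Whenever $g\in V_M$, we have $t=w_M^{\mathrm T}(u+Z)$. Using optimal weights and (S.1),

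$$
t\,\mathbb P(g\in\mathcal G)\le\max_M\|w_M\|+\mathbb E\max_M|w_M^{\mathrm T}Z|\le C\omega(\mathcal M). \tag{S.5}
$$

*Part (a).* For $\sigma_\nu>0$, the common weight $\nu/\|\nu\|^2$ gives $\omega(s)\le1/(\sqrt n\sigma_\nu)$. If $k\le s$, the model $\{1,\dots,k\}$ gives the matching lower bound, which is infinite when $\sigma_\nu=0$.

Now let $k\ge4s$. The variables $z_j=X_j^{\mathrm T}\xi/\sqrt n$ are independent and standard normal. The least squares weights satisfy

$$
w_M^{\mathrm T}\xi=\frac{D^{\mathrm T}\xi-\sqrt{n/k}\,\sum_{j\in M,\,j\le k}z_j}{\|Q_MD\|^2},\qquad \frac{3n}4\le\|Q_MD\|^2\le2n.
$$

The expected sum of the $s$ largest among $z_1,\dots,z_k$, or among their absolute values, is of order $s\sqrt{\log(k/s)}$. For these weights, the objective in (2.2) is therefore of order

$$
n^{-1/2}\big\{1+s\sqrt{\log(k/s)/k}\big\}.
$$

This proves the upper bound and the remark on least squares weights in Section 5.

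For the lower bound, let $B_1,\dots,B_k$ be independent Bernoulli variables with mean $\kappa=s/(2k)\le1/8$. Put

$$
g=-\frac{t}{\kappa\sqrt k}\sum_{j\le k}B_jX_j,\qquad t=\min\Big\{\frac1{\sqrt n\,\sigma_\nu},\ \kappa\sqrt{\frac{k\log(1/\kappa)}n}\Big\}.
$$

The inequality of Kearns and Saul (1998) implies

$$
\mathbb Ee^{\lambda(B_j-\kappa)}\le e^{\lambda^2/\{2\log(1/\kappa)\}}\quad\text{for all real }\lambda.
$$

Hence (S.5) applies with $u=t\nu$ and $Z=g-\mathbb Eg$. By Markov's inequality, $\mathbb P(\sum_jB_j\le s)\ge1/2$, so $\omega(s)\ge ct$. Combining this with $\omega(s)\ge c/\|D\|\ge c/\sqrt{2n}$ proves (a).

*Part (b).* Divide $\{1,\dots,n\}$ into $s$ consecutive blocks $I_1,\dots,I_s$, each of size at most $2n/s$.

For the lower bound, draw $J_l$ uniformly from $I_l$, independently over $l$, and put

$$
g=-t\sum_{l=1}^s\frac{|I_l|}n\,X_{J_l}.
$$

Since $D=n^{-1}\sum_jX_j$, the vector $tD+g$ is a sum of $s$ independent centered vectors supported on disjoint blocks. Each has norm at most $t(2n/s)^{3/2}/n$, which equals one for $t=(s/2)^{3/2}/\sqrt n$. Hoeffding's lemma and (S.5) give $\omega(s)\ge cs^{3/2}/\sqrt n$.

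For the upper bound, let $M^+$ consist of $M$ and the left endpoints of the blocks. Use $w_M=Q_{M^+}D/\|Q_{M^+}D\|^2$. The set $M^+$ divides the sample into at most $2s$ intervals $I$, each contained in a block. By convexity and $s\le n/4$,

$$
\|Q_{M^+}D\|^2=\sum_I\frac{|I|^3-|I|}{12n^2}\ge\frac n{64s^2}. \tag{S.6}
$$

Let $T_l$ be the largest absolute partial sum of $\xi$ within block $l$. Doob's inequality gives $\mathbb ET_l\le2\sqrt{2n/s}$. Summation by parts bounds the contribution of an interval $I\subseteq I_l$ to $|(Q_{M^+}D)^{\mathrm T}\xi|$ by $2|I|T_l/n$. Therefore

$$
\mathbb E\max_M|(Q_{M^+}D)^{\mathrm T}\xi|\le\frac4s\sum_l\mathbb ET_l\le8\sqrt{2n/s}.
$$

Dividing by (S.6) gives $\omega(s)\le Cs^{3/2}/\sqrt n$.

Finally, (S.6) implies $\mathrm{se}_{\max}\le8s/\sqrt n$. The model formed by the left endpoints has $\|Q_MD\|^2\le n/s^2$, which gives the reverse bound.

*Part (c).* Put $\nu=D-\mathbb ED$. Then $\|\nu\|\le2\sqrt n$, $\|D\|\le\sqrt n$ and $\mathbb E\,\nu^{\mathrm T}D\ge c_0n$. Hoeffding's lemma and (S.1) give $\mathbb E\max_M\|P_M\nu\|\le C\sqrt n\rho$. By the inequalities of Chebyshev and Markov, with probability at least $1-\delta$,

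$$
\nu^{\mathrm T}D\ge c_0n/2,\qquad \max_M\|P_M\nu\|\le C\sqrt n\,\rho/\delta.
$$

For $\rho$ small enough, it follows that $\nu^{\mathrm T}Q_MD\ge c_0n/4$ for every $M$. The weights $w_M=Q_M\nu/(\nu^{\mathrm T}Q_MD)$ are then feasible in (2.2), and

$$
\omega(\mathcal M)\le\frac4{c_0n}\Big\{\|\nu\|+\max_M\|P_M\nu\|\cdot\mathbb E\max_M\|P_M\xi\|\Big\}\le C(c_0,\delta)\,(n^{-1/2}+\rho^2).
$$

These weights serve only to bound the minimum, so Algorithm 1 does not need to know $\nu$. ∎
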